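# Scramblers can be decoded without being learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit thrown into a scrambler can be retrieved from the radiation by an observer who knows the dynamics, but typical scrambling dynamics are hard to learn. We determine how long retrieval takes for an observer who does not know the dynamics, has only one scrambler, and cannot reach, reset or reverse its interior. We construct a single decoder, with no trainable ansatz, that succeeds for *every* mixing scrambler of entropy $S$ within order $e^{S}$ mixing times. We also prove a no-go theorem for Haar-random dynamics that covers *every* adaptive strategy. If radiation is collected for $T$ rounds before the qubit falls in and $L\le T$ rounds afterwards, the two results place the threshold for recovery at $TL\approx e^{2S}$. They match up to a constant when each round emits a number of qubits proportional to $S$. The total time needed is therefore of order $e^S$, although the dynamics have at least order $e^{2S}$ unknown parameters.

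---

*Introduction.* Chaotic quantum systems hide local information in many-body correlations. Hayden and Preskill showed that this also makes them good encoders: a message dropped into an old black hole can soon be reconstructed from the radiation [1]. Yoshida and Kitaev gave an explicit decoder [2]. Both results assume that the observer, Bob, knows the dynamics.

Holmes *et al.* asked how Bob could acquire this knowledge [3]. They proved that variational attempts to learn a typical scrambler meet a barren plateau, and suggested that the message may be safer than had been supposed. They stressed that Bob cannot look behind the horizon, and asked whether seeking only partial information could help him. Later work showed that random dynamics are hard for general learners [4], while decoders for nearly Clifford dynamics can be learned [5].

The sharpest results on decoding unknown dynamics use an oracle, which lets Bob run the scrambler on registers of his own. For a Harlow–Hayden decoding task [6], Cochran and Mantri proved that the number of queries must be proportional to the dimension of the remaining hole, in a range of sizes where this matches an algorithm using inverse queries [7,8]. Waddell and Xu proved a tight bound for postselected encodings [9]. Optimal costs are also known for reversing memoryless unitaries and unital channels [10,11]. An observer outside a horizon has no such oracle. He sees a single run of a system whose interior state is never his to choose.

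In this Letter we solve the decoding problem in that setting. We show that Bob can recover the message by coherently reordering the radiation he has stored. For an interior of dimension $d$ this takes order $d$ mixing times, the scale of the Heisenberg time. By then he has gained a vanishing amount of information per parameter of the dynamics. We also show that, for random dynamics, no use of entanglement, quantum memory or feedback does substantially better.

The decoder uses the fact that the radiation is a homogeneous matrix product state. The closest precedent is the work of Navascués and Vértesi, who used polynomial identities to build state-independent operators that annihilate such states, or cut and rejoin them [12]. Related identities give a heralded reset of an uncontrolled system [13]. Exchanges of segments have also served as order parameters [14]. Here we show that a suitable average of exchanges is *concentrated*, which gives a decoder that succeeds without postselection.

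*Preliminaries.* The scrambler is a register $H$ of dimension $d=2^n$. In every round it absorbs a qubit $Q$ and emits a register $Y$ of dimension $r=2^m$, through the same isometry
$$V:H\otimes Q\to H\otimes Y. \tag{1}$$
For $m=1$ this is a unitary. For $m>1$, the extra outputs can be viewed as modes that entered in the vacuum.

Bob supplies $Q$ and receives $Y$. Between rounds he may process everything he holds, and he may feed radiation back in. He never acts on $H$. After $T$ rounds Alice takes his place for one round and supplies half of a Bell pair $|\Phi\rangle$, keeping the other half $R$. The experiment continues for $L$ rounds, counting hers, so there are $N=T+L$ rounds in all. Bob then outputs a qubit. The fidelity $F$ is the probability that this qubit and $R$ are found in the state $|\Phi\rangle$. Guessing gives $F=1/4$.

The initial state is arbitrary and may be entangled with Bob's laboratory. Neither it nor Bob's operations may depend on $V$. We count rounds and place no limit on computation.

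If Bob sends halves of Bell pairs, the interior evolves under the channel
$$\mathcal E(K)=\operatorname{Tr}_Y\!\big[V(K\otimes \mathbb 1/2)V^\dagger\big].$$
We call the scrambler $(\ell,\eta)$-*mixing* if some state $\sigma$ satisfies
$$\|\mathcal E^{\ell-1}-\sigma\operatorname{Tr}\|_\diamond\le\eta. \tag{2}$$
Whenever $\mathcal E$ has a unique attracting state, $\eta$ decreases exponentially with $\ell$. Define
$$S=-\ln\operatorname{Tr}\sigma^2,\qquad \kappa=\frac{\operatorname{Tr}\sigma^3}{(\operatorname{Tr}\sigma^2)^2}-1 .$$
Then $e^S\le d$ and $0\le\kappa\le e^{S/2}$. For unitary $V$ the stationary state is maximally mixed, so $e^S=d$ and $\kappa=0$.

*Main results.* Let Bob send half of a fresh Bell pair in each of his rounds. Group the rounds into *blocks* of length $\ell$. The register of a block consists of its radiation and the retained halves of its Bell pairs. Given integers $u\ge v\ge1$, a *stretch* is a sequence of $12u+v$ blocks. Its *marked qubit* is the retained qubit from the first round of block $b=12u+1$.

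Choose $x_4$ uniformly from $\{b,\dots,b+v-1\}$. Independently, choose $a_1,a_2,a_3$ uniformly from $\{3u+1,\dots,4u\}$. Divide the $a_1+a_2+a_3$ blocks ending at position $x_4$ into consecutive segments of lengths $a_3,a_2,a_1$. Let $J$ be the permutation that reverses the order of these three segments while keeping the order within each. Set
$$M=\mathbb E[J]. \tag{3}$$
Exchanging $a_1$ and $a_3$ inverts $J$, so $M$ is Hermitian. It does not depend on $V$. Our first result says that the radiation is nearly an eigenvector of $M$, and that an error on the marked qubit sends the eigenvalue to nearly zero. All proofs are in the Supplementary Material.

**Proposition 1.** *Let the scrambler be $(\ell,\eta)$-mixing, and suppose that*
$$\epsilon:=\frac{e^{2S}}{uv}+\frac{2\kappa}{v}\le1 .$$
*After enlarging the block registers if necessary, the purified state of a stretch is within norm distance $13u\sqrt\eta$ of a unit vector $\psi_0$ such that*
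$$\|(e^{2S}M-1)\psi_0\|^2\le3\epsilon,\qquad \|e^{2S}MP\psi_0\|^2\le3\epsilon+\frac1u \tag{4}$$
*for each nonidentity Pauli operator $P$ on the marked qubit.*

The reason is that each junction between blocks carries a purification of the interior state at that time. Reordering the segments swaps these interior states at two pairs of times. A swap has norm one and expectation $e^{-S}$. Averaging over $uv$ pairs of times brings its fluctuation below its mean once $uv\gg e^{2S}$.

Proposition 1 leads to the following decoder. Take $u=\lfloor T/25\ell\rfloor$ and $v=\min\{u,\lfloor L/\ell\rfloor\}$. If $u=0$, Bob guesses. Otherwise he uses two consecutive stretches, placed so that Alice's $R$ is the marked qubit of the second.

1. He measures $M$ on the first stretch and obtains a value $\mu$.
2. He prepares a Bell pair $R'Q'$ and puts $R'$ in the place of the missing qubit $R$.
3. He applies $1-2\Pi$ to the second stretch, where $\Pi$ projects onto $M\ge\mu/2$.
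4. He applies $2|\Phi\rangle\langle\Phi|-1$ to $R'Q'$ and outputs $Q'$.

The last two steps form one Grover iteration, as in Ref. [2]. Here $\Pi$ replaces the step that required knowledge of the dynamics.

**Theorem 2.** *There is a universal constant $C$ such that, for $\ell\le L\le T$, this decoder achieves*
$$1-F\le C\left(\frac{\ell^2e^{2S}}{TL}+\frac{\kappa\ell}{L}+\frac{\ell}{T}+T^2\eta\right) \tag{5}$$
*for every $(\ell,\eta)$-mixing scrambler and every initial state.*

The theorem assumes no randomness, and Bob does not need to know $d$ or $S$. Since $\kappa\le e^{S/2}$, taking $T=L=O(\ell e^S)$ gives any fixed accuracy, provided $\ell$ is large enough to make $T^2\eta$ small.

We next ask whether an active Bob can do better. Let $V$ be Haar random, and let $\rho$ be the final state of everything outside $H$, averaged over $V$. Let $\rho^0$ be the corresponding state when, in the last $L$ rounds, the scrambler is replaced by a device that discards $Q$ and emits a maximally mixed $Y$. This device destroys Alice's message. We write $\mathrm D$ for the relative entropy in nats.

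**Theorem 3.** *There are universal constants $m_0,n_0$ such that the following hold for every adaptive strategy.*

*(i) Let $m\ge m_0$, $n\ge n_0$ and $\Gamma=48\cdot8^{\lceil20n/m\rceil}$. If $N\le d^2/\Gamma$, then*
$$\mathrm D(\rho\|\rho^0)\le\Gamma\,\frac{NL}{d^2}. \tag{6}$$

*(ii) For all $m\ge1$ and $N\le d$, we have $\mathrm D(\rho\|\rho^0)\le4N^2L/d^2$.*

*In both cases the Haar-averaged fidelity is at most $\frac14+\sqrt{\mathrm D(\rho\|\rho^0)/2}$.*

The usual approximations to Haar moments lose accuracy at about $\sqrt d$ uses, whereas part (i) remains valid up to $d^2/\Gamma$ uses. Its proof relies on an exact integration by parts. This expresses the bias of each output as a sum of derivatives with respect to earlier rounds. We then show that these contributions add essentially in quadrature, even under feedback.

*Threshold for random scramblers.* Let $F^*(T,L)$ be the best Haar-averaged fidelity over all strategies. Theorems 2 and 3 combine as follows.

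**Corollary 4.** *Fix $c>0$, and let $n\to\infty$ with $m\ge cn$ and $2\lceil20/c\rceil+1\le L\le T$. Then*
$$F^*(T,L)\to\begin{cases}1/4&\text{if }TL/d^2\to0,\\[2pt] 1&\text{if }TL/d^2\to\infty.\end{cases} \tag{7}$$
*More generally, for all $m\ge m_0$ and large $n$, the least total number of rounds $N^*$ for which fidelity $0.99$ is attainable satisfies*
$$\Omega\big(d^{\,1-30/m}\big)\le N^*\le O\big((1+n/m)\,d\big). \tag{8}$$

Thus earlier observation and later waiting are inversely related. To recover the message within a constant number of rounds, Bob must have watched for order $d^2$ rounds. If he can wait, order $d$ rounds suffice in total. Equation (8) gives $N^*=d^{1+o(1)}$ whenever $m\to\infty$, however slowly.

*Discussion.* These results answer the question raised in Ref. [3] for an observer outside a stationary scrambler. Ignorance of the dynamics does protect Alice's message, against every strategy, whether variational or not. However, the protection ends long before the dynamics can be learned. Each qubit Bob receives increases his mutual information with $V$ by at most two bits. At the time in Eq. (8) he therefore holds $O((m+n)d)$ bits about an isometry with order $rd^2$ parameters.

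Nothing in the argument is specific to black holes. Theorem 2 gives a universal decoder for mixing quantum devices with hidden memory whose whole output is collected. Step 1 of the decoder also estimates the entropy of that memory, to constant accuracy, from a single run.

The model assumes time-independent dynamics, a fixed interior dimension and lossless collection. It is therefore closer to a black hole that is kept fed than to one that evaporates. Two quantitative questions remain open. For constant $m$ our bounds differ by a power of $d$. In particular, for $m=1$, Theorem 3 gives only $N=\Omega(d^{2/3})$. We have also not determined the tradeoff when $L\gg T$.

**References**

[1] P. Hayden and J. Preskill, *Black holes as mirrors: quantum information in random subsystems*, arXiv:0708.4025.

[2] B. Yoshida and A. Kitaev, *Efficient decoding for the Hayden-Preskill protocol*, arXiv:1710.03363.

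[3] Z. Holmes, A. Arrasmith, B. Yan, P. J. Coles, A. Albrecht and A. T. Sornborger, *Barren plateaus preclude learning scramblers*, arXiv:2009.14808.

[4] L. Yang and N. Engelhardt, *The complexity of learning (pseudo)random dynamics of black holes and other chaotic systems*, arXiv:2302.11013.

[5] L. Leone, S. F. E. Oliviero, S. Lloyd and A. Hamma, *Learning efficient decoders for quasi-chaotic quantum scramblers*, arXiv:2212.11338.

[6] D. Harlow and P. Hayden, *Quantum computation vs. firewalls*, arXiv:1301.4504.

[7] E. Cochran and A. Mantri, *Black hole radiation decoding in the Haar random oracle model*, arXiv:2610.07124.

[8] T. Utsumi, Y. Nakata, Q. Wang and R. Takagi, *Quantum algorithms for Uhlmann transformation*, arXiv:2509.03619.

[9] C. Waddell and M. Xu, *Black holes as black boxes: a query lower bound on python's lunch decoding*, arXiv:2611.21723.

[10] K. Chen, N. Yu and Z. Zhang, *Approximation does not help in quantum unitary time-reversal*, arXiv:2507.05736.

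[11] C. Li and C. Cheng, *The price of reversing unknown quantum noise*, arXiv:2612.29409.

[12] M. Navascués and T. Vértesi, *Bond dimension witnesses and the structure of homogeneous matrix product states*, arXiv:1509.04507.

[13] M. Navascués, *Resetting uncontrolled quantum systems*, Phys. Rev. X **8**, 031008 (2018).

[14] J. Haegeman, D. Pérez-García, I. Cirac and N. Schuch, Phys. Rev. Lett. **109**, 050402 (2012).

[15] D. Kretschmann, D. Schlingemann and R. F. Werner, *A continuity theorem for Stinespring's dilation*, J. Funct. Anal. **255**, 1889 (2008).

[16] A. Okounkov and A. Vershik, Selecta Math. **2**, 581 (1996).

[17] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[18] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc. **49**, 237 (2012).

[19] F. Verstraete, J. I. Cirac, J. I. Latorre, E. Rico and M. M. Wolf, Phys. Rev. Lett. **94**, 140601 (2005).

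---

# Supplementary Material

## Appendix A: Preliminaries

Throughout, $C$ denotes a universal constant that may change from line to line. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are its operator, trace and Hilbert–Schmidt norms.

**Standard results.** Besides data processing and Pinsker's inequality, we use the following.

(F1) *Continuity of dilations* [15]. Suppose two channels are within $\eta$ in diamond norm and $W$ is a Stinespring isometry of the first. After enlarging the environment, the second has a Stinespring isometry $W_0$ with $\|W-W_0\|\le\sqrt\eta$.

(F2) *Jucys–Murphy elements* [16]. On $(\mathbb C^q)^{\otimes(s+1)}$, the eigenvalues of the sum of transpositions $\sum_{p=1}^s(p,s+1)$ are contents of boxes in Young diagrams with at most $q$ rows. In particular, they are at least $1-q$.

(F3) *Monotonicity of Petz–Rényi divergences.* For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\tau$, we have $\mathrm D(\rho\|\tau)\le\ln\operatorname{Tr}(\rho^2\tau^{-1})$.

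(F4) *Gaussian matrices* [17]. A $p\times q$ matrix of independent standard complex Gaussians, with $p\ge q$, has all singular values within $C(\sqrt q+z)$ of $\sqrt p$ with probability at least $1-2e^{-z^2}$.

**Integration by parts.** Write the entries of $V$ as $V_{aj}$, where $a=(h,y)$ takes $dr$ values and $j$ takes $2d$ values. Let $\partial_{aj}=\partial/\partial V_{aj}$. We consider vector-valued polynomials in these entries, with no complex conjugates, and the Haar inner product
$$\langle\phi,\chi\rangle=\mathbb E_V\langle\phi(V)|\chi(V)\rangle .$$
This is nondegenerate, because such a polynomial is determined by its values on isometries. For a polynomial $\chi$ with values in $\mathbb C^{dr}$, define
$$(\operatorname{div}\chi)_j=\sum_a\partial_{aj}\chi_a .$$
For $\phi$ with values in $\mathbb C^{2d}$, let $\Lambda\phi=\operatorname{div}(V\phi)$. Spectator registers are allowed in both definitions.

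The next lemma is a Schwinger–Dyson identity. Related operators appear in the query bounds of Refs. [7,10,11].

**Lemma 5.** *The operator $\Lambda$ is self-adjoint, satisfies $\Lambda\ge d(r-2)+1$, and obeys*
$$\langle V\phi,\chi\rangle=\langle\phi,\Lambda^{-1}\operatorname{div}\chi\rangle. \tag{A1}$$

*Proof.* Let $\mathcal L_{ba}=\sum_jV_{bj}\partial_{aj}$. These operators generate left translations of $V$, so invariance of the Haar measure gives $\mathcal L_{ba}^\dagger=\mathcal L_{ab}$. Hence
$$\mathcal C:=V\circ\operatorname{div}=\sum_{a,b}|b\rangle\langle a|\otimes\mathcal L_{ba}$$
is self-adjoint. Multiplication by $V$ is isometric and $\mathcal CV=V\Lambda$. It follows that $\Lambda$ is self-adjoint and that
$$\langle V\Lambda\phi,\chi\rangle=\langle V\phi,\mathcal C\chi\rangle=\langle\phi,\operatorname{div}\chi\rangle. \tag{A2}$$

The product rule gives $(\Lambda\phi)_j=dr\,\phi_j+\sum_{a,j'}V_{aj'}\partial_{aj}\phi_{j'}$. Represent a homogeneous $\phi$ of degree $s$ by its symmetric coefficient tensor. The second term then swaps the free index with each of the $s$ column indices in turn. By (F2), its eigenvalues are at least $1-2d$. This proves the lower bound on $\Lambda$. Replacing $\phi$ by $\Lambda^{-1}\phi$ in (A2) gives (A1). ∎

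**Traces of words.** Let $A_{yq}=\langle y|V|q\rangle$ be the $d\times d$ blocks of $V$. For a word $w$ in the $2r$ letters $(y,q)$, let $A_w$ be the corresponding product.

**Lemma 6.** *For $r\ge4$ and $i\ge1$, we have $\sum_{|w|=i}\mathbb E|\operatorname{Tr}A_w|^2\le2i\,2^i$.*

*Proof.* Let $f$ be a scalar polynomial, homogeneous of degree $i$, and put $\nabla_af=(\partial_{aj}f)_j$. Euler's identity and Lemma 5 give
$$i\,\mathbb E|f|^2=\sum_a\big\langle V\nabla_af,\,f|a\rangle\big\rangle=\sum_a\langle\nabla_af,\Lambda^{-1}\nabla_af\rangle\le\frac{\mathbb E\|\nabla f\|^2}{d(r-2)} .$$
The gradient of $\operatorname{Tr}A_w$ is a sum of $i$ terms. Each is a cyclic product of the other $i-1$ letters. Since $\sum_{y,q}A_{yq}^\dagger A_{yq}=2\cdot\mathbb 1$, we have $\sum_{|w'|=i-1}\|A_{w'}\|_2^2=d\,2^{i-1}$. Cauchy–Schwarz therefore gives
$$\sum_w\|\nabla\operatorname{Tr}A_w\|^2\le i^2\cdot2r\cdot d\,2^{i-1}.$$
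Combine the two bounds and use $r/(r-2)\le2$. ∎

**Mixing of random isometries.** Random channels are known to be quantum expanders. We include a proof of the version we need, which is uniform in $r$. The moment estimate follows Pisier [18].

**Lemma 7.** *Let $m\ge m_0$, $n\ge n_0$, $\lambda=r^{-1/4}$ and $k=\lceil20n/m\rceil$. With probability at least $1-d^{-4}$, the channel $\mathcal E$ has a stationary state $\sigma$ such that, for all $s\ge1$,*
$$\|\mathcal E^s-\sigma\operatorname{Tr}\|_\diamond\le2d^{5/2}\lambda^s,\qquad d\|\sigma\|\le(1+\lambda)^k+d^{-1}. \tag{A3}$$
*In particular, the first norm is at most $d^{-2}$ for $s=k$.*

*Proof.* Let $\tilde V$ have blocks $r^{-1/2}G_{yq}$, where the $G_{yq}$ are independent $d\times d$ Gaussian matrices with entries of variance $1/d$. Put $\mathsf N=(\tilde V^\dagger\tilde V)^{-1/2}$. Then $V=\tilde V\mathsf N$ is Haar distributed. By (F4), for large $r$ and outside an event of probability $Ce^{-d}$,
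$$\|\mathsf N^2-\mathbb 1\|\le\frac C{\sqrt r},\qquad \frac1{2r}\sum_{y,q}G_{yq}G_{yq}^\dagger\le\Big(1+\frac C{\sqrt r}\Big)\mathbb 1. \tag{A4}$$

Next consider $\mathsf S=\sum_{y=1}^rG_y\otimes\overline{G'_y}$ for independent Gaussian families $G,G'$. For even $p$, set
$$\omega(y_1,\dots,y_p)=\mathbb E\operatorname{Tr}\big(G_{y_1}^\dagger G_{y_2}\cdots G_{y_{p-1}}^\dagger G_{y_p}\big).$$
Wick's formula gives $0\le\omega\le\mathbb E\operatorname{Tr}|G_1|^p$. Also $\sum\omega=r^{p/2}\,\mathbb E\operatorname{Tr}|G_1|^p$, because $\sum_yG_y$ is distributed as $\sqrt rG_1$. Hence
$$\mathbb E\operatorname{Tr}|\mathsf S|^p=\sum\omega^2\le r^{p/2}\big(\mathbb E\operatorname{Tr}|G_1|^p\big)^2 .$$
For $p=2d$, (F4) bounds the right side by $(C\sqrt r)^p$.

The same moment bound holds for $\sum_y(G_y\otimes\overline{G_y}-\mathbb E[G_y\otimes\overline{G_y}])$. Indeed, Jensen's inequality lets us replace the expectation by an independent copy. The change of variables $(G\pm G')/\sqrt2$ then turns the difference into a sum of two matrices, each distributed as $\mathsf S$.

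Apply these bounds and Markov's inequality to the four pairs $(q,q')$. Outside a further event of probability $Ce^{-d}$, every matrix $K'$ on $H\otimes Q$ satisfies
$$\big\|\operatorname{Tr}_Y(\tilde VK'\tilde V^\dagger)-\operatorname{Tr}(K')\,\mathbb 1/d\big\|_2\le C\|K'\|_2/\sqrt r .$$
Take $K'=\mathsf N(K\otimes\mathbb 1/2)\mathsf N$ with $K$ traceless. By (A4), $|\operatorname{Tr}K'|\le C\sqrt{d/r}\,\|K\|_2$. Therefore $\|\mathcal E(K)\|_2\le C\|K\|_2/\sqrt r$. Equation (A4) also gives $\mathcal E(\mathbb 1)\le(1+C/\sqrt r)\mathbb 1$.

Choose $m_0\ge2$ so that $C/\sqrt r\le\lambda$. Choose $n_0\ge2$ so that the failure probability is at most $d^{-4}$. Let $\sigma$ be a stationary state. For each matrix unit $K$, applying the contraction to $K-\sigma\operatorname{Tr}K$ gives
$$\|\mathcal E^s(K)-\sigma\operatorname{Tr}K\|_1\le2\sqrt d\,\lambda^s .$$
Summing over the $d^2$ matrix units bounds the diamond norm. Since $\lambda^k\le d^{-5}$, this bound is at most $d^{-2}$ for $s=k$. Finally, $\|\sigma\|\le\|\mathcal E^k(\mathbb 1/d)\|+d^{-2}$, which gives the second inequality in (A3). ∎

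## Appendix B: Proofs of the main results

### 1. Proof of Proposition 1

*Proof.* We first replace the radiation by a product of entangled pairs, the renormalization fixed point of Ref. [19].

Leave the first input qubit of a block open. The block is then an isometry $W:H\otimes Q\to H\otimes\mathcal B$, where $\mathcal B$ is the block register without its first retained qubit. Tracing out $\mathcal B$ gives a channel followed by $\mathcal E^{\ell-1}$. By (2), this is within $\eta$ of the channel that discards its input and prepares $\sigma$. By (F1) and uniqueness of dilations, $W$ is within $\sqrt\eta$ of an isometry
$$W_0|h\rangle|q\rangle=\iota\Big(|h\rangle_{\rm left}\,|q\rangle\,|\sqrt\sigma\rangle_{{\rm right},H}\Big).$$
Here $|\sqrt\sigma\rangle$ purifies $\sigma$, and $\iota$ embeds the three registers other than $H$ into an enlarged $\mathcal B$.

Define $\psi_0$ by using $W_0$ in every block. There are at most $13u$ blocks, which gives the stated distance. The same $\iota$ occurs in each block, so it intertwines the block permutations and we may omit it.

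In $\psi_0$, each block has a left leg, a right leg and a Bell pair, which we call its *tag*. The right leg of block $x$ and the left leg of block $x+1$ are in the state $|\sqrt\sigma\rangle$. We call this pair *bond* $x$. For the last block, the partner is $H$. All tags and bonds are mutually independent. The operator $P$ changes the tag of block $b$ to an orthogonal state.

Set $x_3=x_4-a_3$, $x_2=x_3-a_2$ and $x_1=x_2-a_1$. These lie in disjoint ranges:
$$x_1\in[b-12u,b-8u),\quad x_2\in[b-8u,b-5u),\quad x_3\in[b-4u,b-2u),\quad x_4\in[b,b+u).$$
After $J$, the segments occupy $(x_1,x_2]$, $(x_2,x_3]$ and $(x_3,x_4]$. Before $J$ they occurred in the opposite order. Hence in $J\psi_0$ the right legs at $x_1,x_2,x_3,x_4$ are paired with the left legs at $x_3+1,\ x_4+1,\ x_1+1,\ x_2+1$, respectively. All other bonds and all tags are as in $\psi_0$. Writing $\mathrm{SW}_{xx'}$ for the swap of two right legs, we obtain
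$$J\psi_0=\mathrm{SW}_{x_1x_3}\mathrm{SW}_{x_2x_4}\psi_0. \tag{B1}$$
With $\gamma=\operatorname{Tr}\sigma^2=e^{-S}$, this gives $\langle\psi_0|M|\psi_0\rangle=\gamma^2$.

Let $J'$ be an independent draw, and let $\theta_i$ be the indicator of $x_i=x_i'$. Because the four ranges are disjoint,
$$\langle J'\psi_0|J\psi_0\rangle=g_{13}\,g_{24},\qquad g_{ij}=\langle\psi_0|\mathrm{SW}_{x_i'x_j'}\mathrm{SW}_{x_ix_j}|\psi_0\rangle .$$
The value of $g_{ij}$ is $\gamma^2$, $\operatorname{Tr}\sigma^3$ or $1$, according as $\theta_i+\theta_j$ is $0$, $1$ or $2$. Thus
$$\gamma^2\le g_{ij}\le\gamma^2\big[1+\kappa(\theta_i+\theta_j)+\gamma^{-2}\theta_i\theta_j\big].$$

For $i\le3$, the coordinate $x_i$ is uniform on $u$ values conditional on the coordinates to its right. The coordinate $x_4$ is uniform on $v$ values. So the expectation of any product of distinct $\theta_i$ is at most the product of the corresponding factors $1/u$ and $1/v$. Since $v\le u$,
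$$\|M\psi_0\|^2=\mathbb E[g_{13}g_{24}]\le\gamma^4(1+\epsilon)^2\le\gamma^4(1+3\epsilon).$$
Together with $\langle\psi_0|M|\psi_0\rangle=\gamma^2$, this proves the first bound in (4).

For the second bound, note that $x_4-b<a_1$. Block $b$ therefore lies in the last segment before $J$ acts, and $J$ moves its altered tag to position $b-a_2-a_3$. The bonds still transform as in (B1). Terms with the altered tag in different positions are orthogonal. Since $g_{13}g_{24}\ge\gamma^4$,
$$\|MP\psi_0\|^2\le\gamma^4\Pr[a_2+a_3=a_2'+a_3']+\mathbb E[g_{13}g_{24}-\gamma^4]\le\gamma^4\Big(\frac1u+3\epsilon\Big).\qquad∎$$

### 2. Proof of Theorem 2

*Proof.* If $T<25\ell$, then (5) is trivial for large $C$. Otherwise $u\ge T/50\ell$ and $v\ge L/50\ell$. The bound is then also trivial if $\epsilon>1$, so assume $\epsilon\le1$.

Replace $W$ by $W_0$ in both stretches. This changes the state by at most $26u\sqrt\eta$. The decoder extends to the enlarged registers without changing its action on the original ones, because the original subspace is invariant under block permutations.

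By (4) and Chebyshev's inequality, step 1 gives $\mu\in[\gamma^2/2,\,3\gamma^2/2]$ except with probability $12\epsilon$. This measurement does not touch the tags or bonds of the second stretch. So (4) holds for that stretch conditional on $\mu$, and we again call the conditional state $\psi_0$. For such $\mu$ the threshold $\mu/2$ lies in $[\gamma^2/4,\,3\gamma^2/4]$, and therefore
$$\|(1-\Pi)\psi_0\|^2\le48\epsilon,\qquad\|\Pi P\psi_0\|^2\le16(3\epsilon+1/u). \tag{B2}$$

Let $\psi_0'$ denote $\psi_0$ with $R'$ in place of $R$. The state after step 2 and the desired final state are
$$|s\rangle=|\Phi\rangle_{R'Q'}|\psi_0\rangle,\qquad|g\rangle=|\Phi\rangle_{RQ'}|\psi_0'\rangle .$$
The swap of $R$ and $R'$ equals $\frac12\sum_PP\otimes P$, where the sum runs over all four Paulis. Hence
$$|s\rangle=\frac12\sum_PP_R|\Phi\rangle_{RQ'}\otimes P_{R'}|\psi_0'\rangle .$$
It follows that $(1-2\Pi)|s\rangle=|s\rangle-|g\rangle+|e\rangle$. The four Bell states are orthogonal, so
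$$\|e\|^2=\|(1-\Pi)\psi_0\|^2+\sum_{P\ne\mathbb 1}\|\Pi P\psi_0\|^2 .$$

By the teleportation identity, projecting $|g\rangle$ onto $|\Phi\rangle_{R'Q'}$ gives $|s\rangle/2$. Step 4 therefore maps $|s\rangle-|g\rangle$ to $|g\rangle$, and the infidelity is at most $\|e\|^2$. Including the failure probability of step 1, the infidelity on the idealized state is at most $204\epsilon+48/u$.

The square root of a failure probability changes by at most the norm distance between the input vectors. For the true state we conclude that
$$1-F\le2(204\epsilon+48/u)+2(26u)^2\eta,$$
which implies (5). ∎

### 3. Proof of Theorem 3

*Proof.* Purify the strategy. Let $Z$ contain every register outside $H$ other than the current input or output, including $R$ once it exists. Just before round $t$, the state $\psi_t(V)$ on $H\otimes Q\otimes Z$ is a homogeneous polynomial of degree $t-1$. It satisfies
$$\psi_{t+1}=B_{t+1}V\psi_t,$$
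where $B_{t+1}$ is an isometry that does not depend on $V$ and does not act on $H$. Alice's action is one such isometry.

**Step 1: Reduction to a single round.** Let $\rho_t$ be the averaged state of $YZ$ after round $t$, and let $\tau_t$ be its marginal on $Z$. Define $\rho_t^0$ and $\tau_t^0$ in the same way for the comparison experiment. Put
$$\delta_t=\mathrm D(\rho_t\,\|\,\mathbb 1/r\otimes\tau_t).$$
For $t>T$ we have $\rho_t^0=\mathbb 1/r\otimes\tau_t^0$. By data processing,
$$\mathrm D(\rho_t\|\rho_t^0)=\delta_t+\mathrm D(\tau_t\|\tau_t^0)\le\delta_t+\mathrm D(\rho_{t-1}\|\rho_{t-1}^0).$$
Since $\rho_T=\rho_T^0$,
$$\mathrm D(\rho\|\rho^0)\le\sum_{t=T+1}^N\delta_t. \tag{B3}$$
In $\rho^0$, the qubit $R$ is maximally mixed and independent of everything else, so every decoder has fidelity $1/4$. The claim about fidelity follows from Pinsker's inequality.

**Step 2: The bias of one output.** Expand $\rho_t=\frac1r\sum_XX\otimes\rho_X$ in Pauli strings $X$ on $Y$. Define
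$$\Theta_X\phi=\Lambda^{-1}\operatorname{div}(XV\phi).$$
For any operator $O$ on $Z$, Lemma 5 gives $\operatorname{Tr}(O\rho_X)=\langle O^\dagger\psi_t,\Theta_X\psi_t\rangle$. Hence
$$|\operatorname{Tr}(O\rho_X)|^2\le\operatorname{Tr}(OO^\dagger\tau_t)\;\mathbb E\|\Theta_X\psi_t\|^2 .$$
Choose $O=\tau_t^{-1}\rho_X$, with the inverse taken on the support. This yields $\operatorname{Tr}(\rho_X^2\tau_t^{-1})\le\mathbb E\|\Theta_X\psi_t\|^2$. By (F3),
$$\delta_t\le\ln\Big(1+\sum_{X\ne\mathbb 1}\operatorname{Tr}(\rho_X^2\tau_t^{-1})\Big)\le\sum_{X\ne\mathbb 1}\mathbb E\|\Theta_X\psi_t\|^2. \tag{B4}$$
For traceless $X$, the derivative of the explicit factor $V$ contributes nothing, so
$$\operatorname{div}(XV\phi)_j=\sum_a(XV\partial_{aj}\phi)_a. \tag{B5}$$

We can now prove part (ii). On coefficient tensors of degree $t-1$, both the map (B5) and $\Lambda-dr$ are sums of $t-1$ unitaries. For $t\le d$, the spectral radius of $\Theta_X$ in this degree is therefore at most $t/(dr-t)\le2t/(dr)$. In the Haar inner product $\Theta_X$ is self-adjoint, since $\langle\phi',\Theta_X\phi\rangle=\langle V\phi',XV\phi\rangle$. Its norm thus equals its spectral radius. Equation (B4) gives $\delta_t\le4t^2/d^2$, and (B3) gives (ii).

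**Step 3: A recursion for the gradient.** We turn to part (i), so that $r\ge4$. Record the derivative indices in new registers, placing $h$ in a copy $H'$ of $H$:
$$\Omega_t=\sum_{h,y,j}|h\rangle_{H'}|y,j\rangle\otimes\partial_{(h,y)j}(V\psi_t).$$
Let $\psi_{t,j}$ be the component of $\psi_t$ with input index $j$. The product rule gives
$$\Omega_t=\nu_t+VB_t\Omega_{t-1},\qquad \nu_t=\sum_{h,y,j}|h\rangle_{H'}|y,j\rangle\otimes|h,y\rangle_{HY}\otimes\psi_{t,j}, \tag{B6}$$
where $\Omega_s=\nu_s=0$ for $s\le0$. Let $|I\rangle=\sum_h|h\rangle_{H'}|h\rangle_H$. The marginal of $\nu_t$ on $H'H$ is $r|I\rangle\langle I|$. In particular, $\|\nu_t\|^2=dr$ and $\|\Omega_t\|^2\le drt^2$ for every isometry $V$.

Define
$$\Xi_t=\langle I|\,VB_t\Omega_{t-1},\qquad\xi_t=\mathbb E\|\Xi_t\|^2,\qquad\omega_t=\mathbb E\|\Omega_t\|^2 .$$
The components of $\Xi_t$ are $\Xi_{yy'j}=\sum_h(V\partial_{(h,y)j}\psi_t)_{(h,y')}$. For $\phi=\psi_t$, the right side of (B5) equals $\sum_{y,y'}X_{yy'}\Xi_{yy'j}$. Orthogonality of the Pauli strings, Lemma 5 and (B4) give
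$$\delta_t\le\frac{r\,\xi_t}{d^2(r-2)^2}\le\frac{4\xi_t}{rd^2}. \tag{B7}$$
The inner product of the two terms in (B6) is $\sum_{y,j}\langle\psi_{t,j}|\Xi_{yyj}\rangle$, whose modulus is at most $\sqrt r\,\|\Xi_t\|$. Therefore
$$\omega_t\le\omega_{t-1}+dr+2\sqrt{r\xi_t}. \tag{B8}$$

**Step 4: The effect of feedback.** Consider any vector with marginal $\beta$ on $H'H$. Bob's next isometry leaves $\beta$ unchanged and produces some extension $\tilde\beta$ on $H'HQ$. Averaging $\tilde\beta$ over the four Paulis on $Q$ gives $\beta\otimes\mathbb 1/2$. Hence $\tilde\beta\le4\beta\otimes\mathbb 1/2$, and after the round the marginal is at most $4(\mathrm{id}\otimes\mathcal E)(\beta)$.

Let $\mathcal U_i=VB_t\cdots VB_{t-i+1}$ denote the last $i$ rounds. Iterating the preceding bound shows that every vector $\chi$ with marginal $\beta$ satisfies
$$\|\langle I|\,\mathcal U_i\chi\|^2\le4^i\,\langle I|(\mathrm{id}\otimes\mathcal E^i)(\beta)|I\rangle. \tag{B9}$$

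With $k=\lceil20n/m\rceil$, unrolling (B6) gives
$$\Xi_t=\langle I|\,\mathcal U_k\Omega_{t-k}+\sum_{i=1}^{k-1}\langle I|\,\mathcal U_i\nu_{t-i}. \tag{B10}$$

We first bound the sum. The Kraus operators of $\mathcal E^i$ are $2^{-i/2}A_w$. So (B9) and Lemma 6 give
$$\mathbb E\|\langle I|\,\mathcal U_i\nu_{t-i}\|^2\le4^i\,r\,2^{-i}\sum_{|w|=i}\mathbb E|\operatorname{Tr}A_w|^2\le2ri\,4^i .$$
By the triangle inequality, the sum in (B10) has mean squared norm at most $2rk\,4^k\le8^kr$.

Now consider the first term of (B10). When $V$ satisfies Lemma 7, we may replace $\mathcal E^k$ by $\sigma\operatorname{Tr}$ in (B9), with diamond-norm error at most $d^{-2}$. We have $\langle I|\beta_{H'}\otimes\sigma|I\rangle\le\|\sigma\|\operatorname{Tr}\beta$ and $\langle I|I\rangle=d$. Thus
$$\|\langle I|\,\mathcal U_k\Omega_{t-k}\|^2\le4^k\big(\|\sigma\|+d^{-1}\big)\|\Omega_{t-k}\|^2\le\frac{2\cdot8^k}{d}\,\|\Omega_{t-k}\|^2 .$$
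For any other $V$, this squared norm is at most $d\cdot drt^2$. These $V$ have probability at most $d^{-4}$, so they contribute at most $rt$ to the mean when $t\le d^2$. Altogether,
$$\sqrt{\xi_t}\le\sqrt{2\cdot8^k\,\omega_{t-k}/d+rt}+\sqrt{8^kr}. \tag{B11}$$

**Step 5: Closing the recursion.** We show by induction that, for $t\le d^2/\Gamma$,
$$\xi_t\le\Gamma rt/4,\qquad\omega_t\le2drt .$$
Suppose the second bound holds at all earlier times. Then (B11) gives
$$\xi_t\le(\sqrt5+1)^2\,8^krt\le12\cdot8^krt=\Gamma rt/4 .$$
It follows that $2\sqrt{r\xi_t}\le r\sqrt{\Gamma t}\le dr$, so (B8) gives $\omega_t\le2drt$. This completes the induction.

Equation (B7) now yields $\delta_t\le\Gamma t/d^2$. Summing in (B3) proves (6). ∎

### 4. Proof of Corollary 4

*Proof.* Put $\ell=2k+1$. By Lemma 7, with probability at least $1-d^{-4}$ the scrambler is $(\ell,\eta)$-mixing with $\eta=2d^{-15/2}$. Since $\operatorname{Tr}\sigma^3\le\|\sigma\|\operatorname{Tr}\sigma^2$ and $\operatorname{Tr}\sigma^2\ge1/d$, on the same event
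$$\kappa\le d\|\sigma\|-1\le(1+\lambda)^k-1+d^{-1}.$$

Suppose that $m\ge cn$. Then $k$, $\ell$ and $\Gamma$ are bounded, $\kappa\to0$, and $L\ge\ell$ by hypothesis.

If $TL/d^2\to0$, then $N\le2T$ and Theorem 3(i) give $F^*\to1/4$.

If $TL/d^2\to\infty$, let Bob use only $T'=\min\{T,d^3\}$ rounds before Alice's and $L'=\min\{L,T'\}$ rounds from hers onward. Then $T'L'/d^2\to\infty$, $T'\to\infty$ and $T'^2\eta\to0$. Every term of (5) tends to zero, which proves (7).

For general $m\ge m_0$, take $T=L=K\ell d$ with $K$ a large constant integer. Using $e^S\le d$ and $\kappa\le\sqrt d$, Theorem 2 gives average infidelity at most $C/K^2+o(1)$. This proves the upper bound in (8).

Conversely, suppose that fidelity $0.99$ is attained. Either $N>d^2/\Gamma$, or Theorem 3(i) applies and forces $\Gamma N^2\ge\Gamma NL\ge d^2$. In both cases $N\ge d/\sqrt\Gamma$. Since $\Gamma\le384\,d^{60/m}$, the lower bound in (8) follows. ∎
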